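# On the worst-case quality of lower bounds for the resource-constrained modulo scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds on the period of a modulo schedule are often computed from time-indexed integer programs. Ayala and Artigues strengthened these programs by Dantzig-Wolfe decomposition and suggested going further with column elimination and branch-and-price. We determine how far this can go in the worst case, for $n$ unit tasks with arbitrary nonnegative latencies on any fixed processor. The answer is $1+\rho$, where $\rho$ is the value of a small knapsack problem defined by the processor. Branch-and-price trees of depth polylogarithmic in $n$ and the largest latency bound the optimal period within a factor $1+\rho+\varepsilon$. Trees that branch on start times need $2^{\Omega(n)}$ leaves to guarantee $1+\rho-\varepsilon$, even after all precedence-based column elimination. We also give a polynomial-time $(1+\rho+\varepsilon)$-approximation algorithm. By a recent hardness result for layered graphs, the constant $1+\rho$ is best possible unless P = NP. It equals 4 for the ST200 processor, and its supremum over processors with $m$ resources is $1+(1.691\ldots)m$.

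**Keywords** modulo scheduling, lower bounds, branch-and-price, worst-case analysis, approximation threshold

## 1 Introduction

In modulo scheduling, the operations of a loop are repeated with an integral period, subject to dependencies and to the resources of a processor. The resource-constrained modulo scheduling problem (RCMSP) asks for the smallest such period. Exact methods examine candidate periods one at a time, and each period shown to be infeasible raises a lower bound.

The usual integer linear programs for a given period are those of Eichenberger and Davidson [6] and Dupont de Dinechin [5]. Ayala and Artigues [1] showed that their linear programming (LP) relaxations are equivalent, and derived stronger formulations with one column per resource-feasible set of tasks. The new bounds were often optimal in their experiments. As next steps, they proposed discarding columns that conflict with the precedence constraints and using the relaxation inside branch-and-price. In this paper, we determine what these steps can guarantee.

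Earlier guarantees come from list scheduling. Decomposed software pipelining gives a ratio close to 2 on identical units [8, 4]. For unit demands on $m$ types of units, it gives a ratio close to $m+1$, up to a term depending on the latencies [3]. For noncyclic unit tasks with general demands on $m$ resources, Garey *et al.* [7] obtained $1.7m+1$. Kolter *et al.* [12] compare Dantzig-Wolfe bounds for project scheduling with those of compact formulations.

Better ratios are known for a fixed number of identical machines and ordinary precedence constraints, where there are approximation schemes [14, 15] and now exact polynomial algorithms [10]. When the number of machines is part of the input, conditional hardness below 2 [17, 2] was recently turned into NP-hardness by Jansen and Ohnesorge [11]. For an unbounded number of dedicated machines, no constant ratio is possible unless P = NP [9]. To our knowledge, no matching upper and lower bounds were known for a general fixed processor.

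This paper makes three contributions, all in terms of a constant $\rho$ attached to the processor. First, shallow branch-and-price trees achieve the ratio $1+\rho+\varepsilon$, and so does a polynomial-time algorithm (Theorems 1 and 2). Second, the ratio $1+\rho-\varepsilon$ requires exponentially large trees when branching is on start times (Theorem 3), and it is NP-hard to achieve by the layered graph result of [11] (Theorem 4). The instances used for these two theorems have latencies that grow with $n$. Last, we measure the benefit of the decomposition. Over all processors with $m$ resources, the classical and Dantzig-Wolfe relaxations both have worst-case ratio $2m+1$. Branching leaves the first at $2m+1$ and lowers the second to $1+(1.691\ldots)m$.

Section 2 states the problem and defines $\rho$. Section 3 describes the lower bounding framework. Section 4 shows how to approach $1+\rho$, and Section 5 shows that this constant cannot be improved. Section 6 evaluates it for particular processors, and Section 7 concludes. The longer proofs are in the appendices.

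## 2 Problem Statement

A *processor* has $m$ resources with positive integer availabilities $B_s$, and a finite set $\mathcal C$ of operation classes. Class $c$ has a nonzero vector of integer demands $0\le b_c^s\le B_s$. The processor is fixed: constants and degrees of polynomials may depend on it and on $\varepsilon\in(0,1]$. Logarithms are to base 2.

An instance has $n$ unit tasks. Each task $i$ has the demands $b_i^s$ of its class. A set of tasks is *feasible* if its total demand is at most $B_s$ on every resource. Each arc $(i,j)\in E$ has a latency $\theta_i^j$ and a distance $\omega_i^j$, both nonnegative integers. As usual, every circuit has positive total distance.

A *schedule* of period $\lambda\ge1$ consists of integer start times with

$$\sigma_j\ge\sigma_i+\theta_i^j-\omega_i^j\lambda,\qquad \forall (i,j)\in E, \tag{1}$$

such that the tasks in each *slot* $\tau\in\{0,\dots,\lambda-1\}$, namely those with $\sigma_i\equiv\tau \pmod\lambda$, form a feasible set. The smallest integer period of a schedule is $\lambda^*$.

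The trivial lower bounds are $\lambda^{res}=\max_s\sum_i b_i^s/B_s$ and $\lambda^{prec}$, the largest ratio of latency to distance over all circuits (zero if there is none). System (1) has an integer solution exactly when $\lambda\ge\lambda_0:=\max(1,\lceil\lambda^{prec}\rceil)$.

Let $q_c=\min\{\lfloor B_s/b_c^s\rfloor : b_c^s>0\}$ be the number of tasks of class $c$ that fit in one slot. The *weight* of such a task is $1/q_c$, and $W$ is the total weight of the instance. Define

$$\rho=\max\Big\{\sum_{c\in\mathcal C} \frac{n_c}{q_c}\ :\ \sum_{c\in\mathcal C} n_cb_c^s\le B_s\ \ \forall s,\quad n_c\in\mathbb N\Big\}.$$

Let $\bar\rho$ be the same maximum over real $n_c\ge0$, so that $1\le\rho\le\bar\rho$. We also write $\Delta=\sum_sB_s$.

The following construction underlies decomposed software pipelining [8, 4]. Given a solution of (1), call an arc *flat* if $\sigma_j+\omega_i^j\lambda=\sigma_i$.

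**Lemma 1** *Let $\sigma$ satisfy (1). Split each slot $\tau$ into an ordered list of $p_\tau\ge1$ feasible sets, possibly empty, so that no flat arc goes from a later set to an earlier one. Then there is a schedule of period $\sum_\tau p_\tau$.*

**Proof** Replace each time step of slot $\tau$ by $p_\tau$ steps, one for each set. Executions that were $d\ge1$ steps apart remain at least $d$ steps apart. Flat arcs have latency zero and are respected by assumption. ∎

Flat arcs form no circuit, so each slot can be listed in an order compatible with them. Starting from period $\lambda_0$ and using one task per set gives $\lambda^*\le\lambda_0+n$.

## 3 Branching and lower bounding framework

### 3.1 The formulations

The horizon is $T=K\lambda$, where $K=n(\theta_{\max}+1)+1$ and $\theta_{\max}$ is the largest latency. This loses no schedule. Indeed, write $\sigma_i=\tau_i+k_i\lambda$ and fix the slots $\tau_i$. Then (1) becomes
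$$k_j\ge k_i+\lceil(\theta_i^j+\tau_i-\tau_j)/\lambda\rceil-\omega_i^j,$$
whose least nonnegative solution has $k_i\le(n-1)(\theta_{\max}+1)\le K-2$. Note also that $\lambda^*\le\lambda_0+n\le K$.

We use two LP relaxations from [1]. Both have variables $x_i^t\ge0$ for $0\le t<T$, and the constraints

$$\sum_t x_i^t=1\quad\forall i,\qquad\quad \sum_{t'\ge t}x_i^{t'}+\sum_{t'<t+\theta_i^j-\omega_i^j\lambda}x_j^{t'}\le1\quad\forall (i,j)\in E,\ \forall t. \tag{2}$$

Put $y_i^\tau=\sum_k x_i^{\tau+k\lambda}$. The classical relaxation (direct+) adds

$$\sum_i b_i^s y_i^\tau\le B_s\qquad\forall s,\tau. \tag{3}$$

The Dantzig-Wolfe relaxation (M-direct+) instead has a column $z_F^\tau\ge0$ for every feasible set $F$ and slot $\tau$, with

$$\sum_F z_F^\tau\le1\quad\forall\tau,\qquad\quad\sum_{F\ni i}z_F^\tau=y_i^\tau\quad\forall i,\tau. \tag{4}$$

Constraints (4) imply (3).

Let $\lambda^{pack}$ be the minimum of $\sum_Fz_F$ over all $z\ge0$, indexed by feasible sets, with $\sum_{F\ni i}z_F=1$ for every $i$. The following symmetry argument explains why the classical relaxation never improved on the trivial bounds in [1].

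**Proposition 1** *(direct+) is feasible exactly when $\lambda\ge\max(\lambda_0,\lambda^{res})$, and (M-direct+) is feasible exactly when $\lambda\ge\max(\lambda_0,\lambda^{pack})$.*

**Proof** By (2), the earliest times in the support of $x$ satisfy (1). Summing (3) or (4) over the slots gives the other necessary condition.

Conversely, take a solution of (1) in $[0,(K-1)\lambda)$ and average its shifts by $0,\dots,\lambda-1$. The average satisfies (2) and has $y_i^\tau=1/\lambda$, which gives (3). For (4), take $z_F^\tau=z_F/\lambda$. ∎

### 3.2 Refutation trees

A *branching* chooses a task $i$ and a set $A$ of times. One child imposes $\sigma_i\in A$ and the other imposes $\sigma_i\notin A$, by setting the excluded variables $x_i^t$ to zero. This covers branching on $x_i^t$, $y_i^\tau$ and $k_i$. A *threshold* branching separates $\sigma_i<\beta$ from $\sigma_i\ge\beta$.

A *refutation* of $\lambda$ is a tree of branchings in which every leaf has an infeasible LP. A period that admits a schedule has no refutation.

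At a node with a feasible LP, let $e_i$ and $l_i$ be the smallest and largest $t$ such that $x_i^t>0$ in some feasible solution. The interval $[e_i,l_i]$ is the *window* of $i$. Windows can only shrink along a branch.

**Lemma 2** *At a node with a feasible LP:*

*(a) both $e$ and $l$ satisfy (1);*

*(b) the tasks whose windows are single points of one slot form a feasible set;*

*(c) $\lambda\ge\lambda_0$, $n\le\Delta\lambda$ and $W\le\bar\rho\lambda$, and for (M-direct+) also $W\le\rho\lambda$.*

**Proof** Constraint (2) at $t=e_i$ forces $x_j$ to vanish before $e_i+\theta_i^j-\omega_i^j\lambda$. At $t=l_i$, in a solution with $x_i^{l_i}>0$, it forces $x_j$ to be positive at some time at least $l_i+\theta_i^j-\omega_i^j\lambda$. This proves (a), and hence $\lambda\ge\lambda_0$. Part (b) follows from (3). The rest follows by summing (3) or (4) over the slots. ∎

## 4 Approaching the ratio $1+\rho$

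### 4.1 Principle

We show that a period $\lambda$ with no shallow refutation yields a schedule of period at most $(1+\varepsilon)\lambda+W$. Branching determines the start times of some tasks, and these tasks fit into $\lambda$ slots. The other tasks are deferred. They contain no long chains, so they can be gathered by class and executed in little more time than their weight.

Breaking long chains on a dyadic partition of time is an idea of Levey and Rothvoss [14]. Deferring tasks to cut points, and trimming a set until few tasks describe it, follow Jansen and Ohnesorge [11]. The additional difficulties here are periodicity and long latencies, which couple subproblems that would otherwise be independent. Below the level of whole periods, we check latencies only between nearby intervals with a close common ancestor. Short pauses pay for the omitted checks.

Set
$$D=\lceil 8/\varepsilon\rceil,\qquad g=|\mathcal C|D,\qquad\kappa=(3g\Delta+4)D.$$
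For $\lambda\ge gD$, set $J=\lceil\log\lambda\rceil$, $L=\lceil\log(\kappa J)\rceil$ and $\ell_j=\lambda2^{-j}$. A *cell of level $j$*, for $0\le j\le J$, is a real interval $[a\ell_j,(a+1)\ell_j)$ with index $a\in\mathbb Z$. The cells of level 0 are the periods. A cell of level $J$ contains at most one integer.

The *unrolled graph* has a *copy* $(i,k)$ of each task for every $k\in\mathbb Z$. It has an arc of latency $\theta_i^j$ from $(i,k)$ to $(j,k+\omega_i^j)$, and it is acyclic. Write $u\preceq v$ if there is a path, possibly empty, from $u$ to $v$. Let $\Theta(u,v)$ be the largest latency of such a path. The window of $(i,k)$ is that of $i$ shifted by $k\lambda$.

The *height* $\operatorname{ht}(S)$ of a set of copies is the size of its largest chain under $\preceq$. The *middle* of a chain $v_1\prec\dots\prec v_h$ is $v_{\lceil h/2\rceil}$. A set is *convex* if it contains every copy that lies between two of its members.

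### 4.2 Plans

A *plan* assigns each copy to a cell or defers it to a point. It is determined by a sequence of answers, which may be arbitrary, to questions of the form "does $v$ start before $\beta$?". Ties between chains are broken by task index. Whatever is done to $(i,k)$ is also done to $(i,k+1)$, shifted by $\lambda$. There are three operations.

*Choice of periods.* We keep integer bounds $a_v\le a'_v$ on the index of the period containing $v$. Both are nondecreasing along arcs, and both increase by one from $(i,k)$ to $(i,k+1)$. Initially $a_{(i,0)}=0$ and $a'_{(i,0)}=K-1$. Put
$$\mu_v=\lceil(a_v+a'_v)/2\rceil,\qquad O=\{v:a_v<a'_v,\ \mu_v=0\}.$$
While $\operatorname{ht}(O)>n/\kappa$, ask whether the middle $v$ of a longest chain of $O$ starts before 0. Impose $a'_v\le-1$ if it does, and $a_v\ge0$ otherwise. Propagate this bound to translates and along arcs, and recompute $\mu$ and $O$. At the end, assign $v$ to period $a_v$ if $a_v=a'_v$, and otherwise defer it to the point $\mu_v\lambda$.

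*Trimming a cell.* While the set assigned to the cell has more than $\kappa$ minimal elements, defer them all to the left endpoint. Then, while it has more than $\kappa$ maximal elements, defer them all to the right endpoint. The set remaining in cell $I$ is denoted $U_I$.

*Splitting a cell $I$.* Start with $O=U_I$. While
$$\operatorname{ht}(O)>|O|/\kappa+2^{-L}|U_I|,$$
ask whether the middle $v$ of a longest chain of $O$ starts before the midpoint of $I$. If it does, move $\{u\in O:u\preceq v\}$ from $O$ to the left half. Otherwise move $\{u\in O:u\succeq v\}$ to the right half. At the end, defer $O$ to the midpoint.

A plan first chooses periods. It then proceeds level by level, trimming every cell of $[0,\lambda)$ and splitting it if its level is less than $J$. The *location* of a copy is its current cell or point.

**Lemma 3** *For every sequence of answers:*

*(a) the choice of periods asks at most $2\kappa\lceil\log K\rceil$ questions, and each splitting asks at most $2\kappa L$;*

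*(b) if $u\preceq v$, then their locations are equal, or the location of $u$ ends no later than that of $v$ begins;*

*(c) the heights of the deferred sets, counted once up to translation, sum to at most $3n/\kappa$;*

*(d) each $U_I$ is convex and has at most $\kappa$ minimal and $\kappa$ maximal elements.*

**Proof** Each answer settles at least half of a long chain, and every operation respects $\preceq$. The details are in Appendix I. ∎

Two cells of level $j\ge1$, possibly equal, are *linked* if both of the following hold:

- their indices differ by at most $D$;
- either $j\le L$, or they lie in the same cell of level $j-L$.

Any two cells of level 0 are linked. A plan is *admissible* if it satisfies two conditions.

**(A1)** For each cell $I$ of level $J$, the set $U_I$ is feasible, and it is empty if $I$ contains no integer.

**(A2)** If $I$ and $I'$ are linked, $u\in U_I$, $v\in U_{I'}$ and $u\preceq v$, then
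$$\Theta(u,v)\le\max(I'\cap\mathbb Z)-\min(I\cap\mathbb Z).$$

In the next three lemmas, $\lambda\ge\max(\lambda_0,gD)$.

**Lemma 4** *If, in one of the two formulations, $\lambda$ has no threshold refutation of depth at most $d=2\kappa\lceil\log K\rceil+\kappa JL2^L$, then there is an admissible plan.*

**Proof** We answer questions by branching, in such a way that linked cells are always judged at a common node. The details are in Appendix I. ∎

**Lemma 5** *One can find an admissible plan, or decide that there is none, in time polynomial in the instance size, $K$ and $\lambda$.*

**Proof** Only $O(\log\log\lambda)$ subcells of a cell interact with the outside. Given the set of the cell, each of them is described by $O(\log\log\lambda)$ further answers. This permits the dynamic program of Appendix II. ∎

**Lemma 6** *If $n\le\Delta\lambda$, an admissible plan can be converted into a schedule whose period lies between $\lambda$ and $(1+\varepsilon)\lambda+W$. The time needed is polynomial in the same quantities.*

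**Proof** We stretch time until every deferred task can wait for a multiple of $g$, and then apply Lemma 1. The details are in Appendix III. ∎

### 4.3 Guarantees

**Theorem 1** *Fix a processor and $\varepsilon\in(0,1]$. In (M-direct+), every period $\lambda<\lambda^*/(1+\rho+\varepsilon)$ has a threshold refutation of depth $O(\log^3K)$. The same holds in (direct+) with $\bar\rho$ in place of $\rho$.*

**Proof** We may assume that the root LP is feasible, so that Lemma 2(c) applies. If $\lambda<gD$, then $n$ is bounded. Binary search on all start times then refutes $\lambda<\lambda^*$ at depth $n\lceil\log T\rceil=O(\log K)$.

Now let $\lambda\ge gD$. If there were no refutation of depth $d$, Lemmas 4 and 6 would give $\lambda^*\le(1+\varepsilon)\lambda+W$. By Lemma 2(c), this contradicts the assumption on $\lambda$. Finally, $\lambda\le K$ and $2^L<2\kappa J$, so $d=O(\log^3K)$. ∎

**Theorem 2** *Fix a processor and $\varepsilon\in(0,1]$. In polynomial time, with data encoded in binary, one can compute a lower bound $\lambda\le\lambda^*$ and a schedule of period at most $(1+\rho+\varepsilon)\lambda$.*

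**Proof** If $\lambda_0\ge n$, Lemma 1 gives a period of at most $\lambda_0+n\le(1+\rho)\lambda_0$. Otherwise $\lambda^*<2n$, and we try $\lambda=\lambda_0,\lambda_0+1,\dots$ in turn. We reject $\lambda$ if $n>\Delta\lambda$ or $W>\rho\lambda$. If $\lambda<gD$, we decide it exactly by trying the boundedly many slot assignments and solving for the $k_i$.

For a larger $\lambda$, we first shorten the latencies. Replace each pair $(\theta,\omega)$ with $\theta>\lambda$ by $(\theta-a\lambda,\omega-a)$, where the integer $a$ satisfies $1\le\theta-a\lambda\le\lambda$. This leaves (1) unchanged at period $\lambda$ and strengthens it at larger periods.

Every circuit still has latency at most $\lambda$ times its distance. A circuit through a modified arc has positive latency, so all circuits still have positive distance. Shortest path potentials therefore give integers $r_i$ with $\omega_i^j+r_j-r_i\ge0$ on every arc. We use these values as the new distances, which only shifts task $i$ by $r_i$ periods.

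Now $K$ is polynomial in $n$. We apply Lemma 5 and reject $\lambda$ if there is no admissible plan. By Lemmas 2 and 4, $\lambda^*$ is not rejected. The first accepted $\lambda$ is thus a lower bound, and Lemma 6 supplies the schedule. ∎

Theorem 2 also covers noncyclic makespan minimization with latencies. It suffices to add an arc of latency 1 and distance 1 between every ordered pair of tasks.

## 5 Limits on improvement

### 5.1 Instances built from layered graphs

Layered graphs are used in [17, 2, 11] to force groups of jobs to run one after another. We let the layers cycle through the classes of an optimal solution of the knapsack problem that defines $\rho$ or $\bar\rho$.

Choose classes $c_1,\dots,c_p$, with repetitions allowed, and an integer $\xi\ge1$ such that $\sum_jb_{c_j}^s\le\xi B_s$ for all $s$. Put
$$R=\frac1\xi\sum_{j=1}^p\frac1{q_{c_j}}.$$
We can obtain $R=\rho$ with $\xi=1$, and $R=\bar\rho$ by clearing denominators. Choose $\delta>0$ so small that

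$$\frac{(1-3\delta)(1+R)}{(1+\delta)(1+3\delta)}>1+R-\varepsilon. \tag{5}$$

Let $r=\lceil1/\delta\rceil$, let $Q\ge p/\delta$ be an integer, and let $N$ be a positive multiple of $Q$. Let $H$ be a graph with layers $V_1,\dots,V_{rp}$ of $N$ vertices each, in which every arc goes from one layer to the next. Call $H$ *$\delta$-dense* if any two sets of at least $\delta N$ vertices in consecutive layers are joined by an arc.

The vertices of $H$ become tasks. For $0\le a<r$, *round $a$* consists of the layers $V_{ap+1},\dots,V_{ap+p}$, which receive the classes $c_1,\dots,c_p$. The arcs of $H$ have distance zero. Their latency is 1 within a round and $\xi N$ between rounds. Finally, an arc of latency $\xi N$ and distance 1 joins every task of the last layer to every task of the first.

**Lemma 7** *If $H$ is $\delta$-dense, then $\lambda^*\ge(1-3\delta)(1+R)\,r\xi N$.*

**Proof** Take a schedule of period $\lambda$. Let $\alpha_j$ and $\alpha'_j$ be the $\lceil\delta N\rceil$-th smallest and the $\lceil\delta N\rceil$-th largest start times in $V_j$. At least $(1-2\delta)N$ tasks of $V_j$ start in $[\alpha_j,\alpha'_j]$. If their class is $c$, then
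$$\alpha'_j-\alpha_j\ge(1-2\delta)N/q_c-1.$$
Some arc joins the last $\lceil\delta N\rceil$ tasks of $V_j$ to the first $\lceil\delta N\rceil$ tasks of $V_{j+1}$. Hence $\alpha_{j+1}-\alpha'_j$ is at least the latency between these layers. Also $\alpha_1+\lambda\ge\alpha'_{rp}+\xi N$. Summing gives
$$\lambda\ge r\xi N+(1-2\delta)R\,r\xi N-rp,$$
and $rp\le\delta rN$. ∎

Choose an integer $M$ with $\xi N/Q\le M\le(1+\delta)\xi N/Q$, and call $[kM,(k+1)M)$ *block $k$*. Put

$$\Lambda=M\big((r+1)Q+2rp\big)\le(1+\delta)(1+3\delta)\,r\xi N. \tag{6}$$

By (5), (6) and Lemma 7, a $\delta$-dense graph gives $\lambda^*>(1+R-\varepsilon)\Lambda$.

Given labels $f(v)\in\{0,\dots,Q-1\}$, a *placement for $f$* starts each task $v$ of layer $j$ and round $a$ at some integer time in block $aQ+2j+f(v)$.

**Lemma 8** *Suppose that $f(v)\ge f(u)-1$ on every arc $(u,v)$ of $H$. Then every placement for $f$ lies in $[0,\Lambda)$ and satisfies (1) for all $\lambda\ge\Lambda$. No block can be used by two different rounds.*

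**Proof** Along an arc of $H$, the block number increases by at least 1 within a round and by at least $Q+1$ between rounds. In the second case, the time gap exceeds $QM\ge\xi N$. All start times are below $\Lambda-QM$, which settles the arcs of distance 1. Round $a$ can use only the blocks from $aQ+2ap+2$ to $(a+1)Q+2(a+1)p-1$, and these ranges are disjoint. ∎

### 5.2 Branch-and-price

At a node of a tree, call a vector of integer start times in $[0,T)$ *compatible* if it satisfies (1) and the branching conditions. The *strengthened* LP at that node requires $x$ to be a convex combination of the indicator vectors of compatible vectors. It also deletes $z_F^\tau$ unless some compatible vector puts all of $F$ in slot $\tau$. This subsumes every cut in $x$ and every column elimination rule derived from the precedence and branching constraints, including the rule of [1, Section 5.2].

**Theorem 3** *Fix a processor and $\varepsilon\in(0,1]$. There are $\gamma>0$ and instances with arbitrarily large $n$ in which no period $\lambda\ge\lambda^*/(1+\rho-\varepsilon)$ has a refutation in (M-direct+) with at most $2^{\gamma n}$ leaves. This holds even with the strengthened LP. The same is true in (direct+) with $\bar\rho$ in place of $\rho$.*

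**Proof** We take a $\delta$-dense graph of bounded degree. Fixing one start time then restricts only boundedly many tasks, and all other tasks can be spread evenly over their blocks. The details are in Appendix IV. ∎

Theorems 1 and 3 together show that raising the depth from polylogarithmic to $\gamma n$ improves the worst-case ratio by at most $2\varepsilon$.

### 5.3 Polynomial-time bounds

The *layered gap problem* asks to distinguish two kinds of layered graphs:

- graphs with labels in $\{0,\dots,Q-1\}$, each used $N/Q$ times in every layer, such that $f(v)\ge f(u)-1$ on every arc $(u,v)$;
- $\delta$-dense graphs.

We use the layered graph gap of Jansen and Ohnesorge [11, Lemma 15], a relaxed version of a hypothesis of [2], in the following form.

**(LG)** For every number of layers and every $\delta>0$, the layered gap problem is NP-hard for arbitrarily large constants $Q$.

We do not reprove this statement from a recent preprint. Only the next theorem depends on it.

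**Theorem 4** *Given (LG), for every fixed processor and $\varepsilon\in(0,1]$ it is NP-hard to approximate $\lambda^*$ within a factor $1+\rho-\varepsilon$.*

**Proof** Use Section 5.1 with $\xi=1$, $R=\rho$ and $M=N/Q$. For a graph of the first kind, each block used by a layer receives exactly $M$ of its tasks. Start them at distinct times. Every slot then holds at most one task from each layer of a single round, and such a set is feasible. By Lemma 8, $\lambda^*\le\Lambda$. For a graph of the second kind, $\lambda^*>(1+\rho-\varepsilon)\Lambda$. ∎

Long latencies contribute only the term $r\xi N$ in the proof of Lemma 7. If all latencies are replaced by 1, the same proofs give Theorems 3 and 4 with $\rho$ in place of $1+\rho$, for $\varepsilon<1$.

## 6 Results for particular processors

Let $u_1=1$ and $u_{k+1}=u_k(u_k+1)$, and put $h_\infty=\sum_k1/u_k=1.691\ldots$ Table 1 lists worst-case ratios of $\lambda^*$ to the lower bound. The entries for trees are meant in the sense of Theorems 1 and 3.

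| Processors | Root, (direct+) | Root, (M-direct+) | Trees, (direct+) | Trees, (M-direct+) |
|---|---|---|---|---|
| All with $m$ resources | $2m+1$ | $2m+1$ | $2m+1$ | $h_\infty m+1$ |
| ST200 | 4 | 4 | 4 | 4 |

Table 1: Suprema of the ratios, with arbitrary nonnegative latencies.

For the root entries, we apply Lemma 1 at period $\lambda_0$ with the *next fit* rule. It scans each slot in an order compatible with the flat arcs, and closes the current set when the next task does not fit.

**Proposition 2** *Over processors with $m$ resources, $\sup\rho=h_\infty m$ and $\sup\bar\rho=2m$. Both root bounds have worst-case ratio $2m+1$.*

**Proof** The *size* of a task is $a_i=\max_sb_i^s/B_s$, so its weight is $1/\lfloor1/a_i\rfloor<2a_i$. Charge each task to a resource that attains its size. This gives $\bar\rho\le2m$. The bound is approached by taking, for each resource, one class that uses only this resource and has size just above $1/2$.

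Positive numbers $a_i$ of sum at most 1 satisfy $\sum_i1/\lfloor1/a_i\rfloor\le h_\infty$ [13]. Hence $\rho\le h_\infty m$. This bound is approached by giving each resource its own classes, of sizes just above $1/(u_1+1),\dots,1/(u_k+1)$. These sizes are classical in bin packing [7, 13].

Under next fit, any two consecutive sets have total size above 1. Thus $\lambda^*\le\lambda_0+2\sum_ia_i\le\lambda_0+2m\lambda^{res}$.

For a matching example, give each resource availability $B$, and let $N$ be a multiple of $B$. Take a path with zero latencies and distances, made of $m$ segments of $2N$ tasks. The tasks of segment $s$ use only resource $s$, with demands alternating between $B$ and 1. Close the path by an arc of latency $N$ and distance 1.

Consecutive tasks of a segment cannot start together, so $\lambda^*\ge N+m(2N-1)$. On the other hand, $\lambda_0=N$ and $\lambda^{pack}\le N+N/B$. By Proposition 1, the ratio tends to $2m+1$ as $B$ grows. ∎

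The processors in this last example have $\rho=m$. On them, shallow branching lowers the worst-case ratio from nearly $2m+1$ to $m+1+\varepsilon$.

**Proposition 3** *For the ST200 processor of [1, Table 2], $\rho=\bar\rho=3$ and $\lambda^*\le\lambda_0+3\lambda^{res}$.*

**Proof** One task from each of the classes MEM, CTL, ODD and EVEN gives a feasible set of weight $1+1+\frac12+\frac12=3$. Define the *price* of a task as half its total demand on the resources ISSUE, MEM and CTL. For each of the ten classes, the price is at least the weight. These three resources have total availability 6, so $\bar\rho\le3$, and the total price of an instance is at most $3\lambda^{res}$.

A set closed by next fit has price at least 1 unless it is a single ALU, ODD or EVEN task. Such a task conflicts only with class ALL, so the following set then has price 2. Hence the number of closed sets in a slot is at most the price of the slot, and Lemma 1 gives the claim. ∎

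With Theorem 3, this proves the second row of Table 1. On the ST200, the trivial bound already has the best worst-case ratio.

## 7 Summary and Conclusions

On every fixed processor, with arbitrary nonnegative latencies, branch-and-price on the Dantzig-Wolfe formulation of [1] has worst-case ratio $1+\rho$ for the period. Polylogarithmic depth comes arbitrarily close to this value. Improving on it takes exponentially many nodes, even with all precedence-based column elimination. For the classical formulation the value is $1+\bar\rho$, so the decomposition gains exactly the difference between the fractional and integer optima of one knapsack problem. Given (LG), $1+\rho$ is also the threshold for polynomial-time approximation unless P = NP.

These are worst-case statements, and they are consistent with the good bounds observed on compiler instances. The exponent in Theorem 2 is large, and a practical algorithm with the same guarantee remains to be found. For latencies bounded by a constant, our results place the threshold between $\rho$ and $1+\rho$, and its exact value is open.

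## Appendix I - Proofs of Lemmas 3 and 4

**Proof of Lemma 3** (a) During the choice of periods, a queried copy has $a_v\le-1$ and $a'_v\ge0$. Thus $a$ already obeys any new upper bound, and $a'$ already obeys any new lower bound. Both are monotone and periodic, so propagation preserves $a\le a'$.

Consider the potential $\sum_i\lceil\log(a'_{(i,0)}-a_{(i,0)}+1)\rceil$, which starts at $n\lceil\log K\rceil$. The copies in $O$ belong to distinct tasks. For at least half of the queried chain, an answer reduces a range of $k\ge2$ values to at most $\lceil k/2\rceil$ values. The potential therefore drops by more than $n/(2\kappa)$ per question.

During a splitting, each answer removes more than $|O|/(2\kappa)$ copies from $O$. After $2\kappa L$ answers we would have $|O|\le e^{-L}|U_I|\le2^{-L}|U_I|$, so the loop has stopped by then.

(b) Let $u\preceq v$ after the choice of periods. If both are assigned or both are deferred, the claim follows because $a$ and $\mu$ are monotone. If only $v$ is deferred, then $a_u+1\le a_v+1\le\mu_v$. If only $u$ is deferred, then $\mu_u\le a'_u\le a'_v=a_v$.

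Later operations keep each copy in the closure of its current cell, so they preserve the order between different locations. Within a cell, the copies sent to the left half or the left endpoint form a down-set, and those sent to the right form an up-set. The order is therefore preserved there as well.

(c) The choice of periods contributes at most $n/\kappa$. Each trimming step defers an antichain of more than $\kappa$ copies. Each splitting defers a set $O$ of height at most $|O|/\kappa+2^{-L}|U_I|$. Every task is deferred at most once, and the sets $U_I$ of one level in $[0,\lambda)$ contain at most $n$ copies together. The total is at most $2n/\kappa+J2^{-L}n\le3n/\kappa$.

(d) Convexity follows from (b). Removing maximal elements creates no new minimal element, so both bounds hold after trimming. ∎

**Proof of Lemma 4** Suppose that a node has no threshold refutation of depth at most $d'$, where $d'\ge1$. For any threshold branching, one of the two children has none of depth at most $d'-1$. We answer a question by making the corresponding branching and moving to such a child. Every node reached in at most $d$ steps then has a feasible LP.

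Define the *regions of level $j$* as the whole time line if $j\le L$, and as the cells of level $j-L$ otherwise. Linked cells of level $j$ lie in a common region of level $j$. For each such region $G$, up to translation, we construct a node $\nu_j(G)$ with the following property:

$$\text{for every cell } I\subseteq G\text{ of level } j,\text{ each copy in } U_I \text{ has its window inside } I. \tag{7}$$

Starting at the root, answer the questions of the choice of periods. By Lemma 2(a), the window of each copy $v$ stays inside $[a_v\lambda,(a'_v+1)\lambda)$. Trimming only removes copies, so the node reached satisfies (7) for $j=0$.

Now let $G'$ be a region of level $j+1$, contained in the region $G$ of level $j$. Up to translation, $G'$ consists of at most $2^{L-1}$ cells of level $j$. Start at $\nu_j(G)$, split these cells one after another, and let $\nu_{j+1}(G')$ be the node reached. By Lemma 2(a), an answer about $v$ also holds for every copy moved with $v$. Hence (7) is preserved.

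Different regions use their own branches, and every cell is split exactly once, so this defines a plan. By Lemma 3(a), no node used is deeper than
$$2\kappa\lceil\log K\rceil+J\cdot2^{L-1}\cdot2\kappa L=d.$$
Condition (A1) follows from (7) and Lemma 2(b). For (A2), use the node of a region containing both cells. At this node, Lemma 2(a) gives $\Theta(u,v)\le e_v-e_u$, and $e_u\in I$ and $e_v\in I'$ are integers. ∎

## Appendix II - Proof of Lemma 5

We enumerate the at most $(2K)^{2\kappa}$ answer sequences for the choice of periods. Fix one, which determines $U_{[0,\lambda)}$. A finite convex set is determined by its minimal and maximal elements. By Lemma 3(d), there are therefore at most $(n+1)^{2\kappa}$ candidates for any $U_I$ with $I\subseteq[0,\lambda)$.

A *subplan* of $I$ consists of a candidate for $U_I$ and answers for all splittings inside $I$. It is *valid* if (A1) and (A2) hold for all cells and pairs of cells contained in $I$.

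The *rim* of $I$ consists of the subcells that are at most $L$ levels below $I$ and are among the first $D$ or last $D$ cells of their level in $I$. It includes $I$, has at most $2D(L+1)$ cells, and is closed under taking parents within $I$. The sets on the rim are thus determined by $U_I$ and the answers at rim cells. The number of possible families of sets on the rim is at most

$$(n+1)^{2\kappa}\,2^{4\kappa DL(L+1)}. \tag{8}$$

This is polynomial because $L=O(\log\log\lambda)$.

Suppose that $I$ has level $i$, and that a subcell of level $j$ is linked to a cell outside $I$. Then either $j\le L$ or $j-L<i$, so $j-i\le L$. The subcell is also among the first or last $D$ of its level in $I$. Hence it belongs to the rim. Moreover, each rim cell other than $I$ belongs to the rim of a half of $I$.

From level $J$ upwards, we tabulate for each cell the families on its rim that come from valid subplans, with one witness for each. At level $J$, we test every candidate. For a larger cell $I$, we try every candidate $U_I$, every answer sequence for its splitting, and every pair of table entries that agree with the resulting trimmed halves. We then check (A2) for the pair $(I,I)$ and for the linked pairs with one cell in each half. By the previous paragraph, both these checks and the new rim are determined by the data tried. The tables are therefore correct, and by (8) they have polynomial size.

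At $[0,\lambda)$, we keep the entries with the prescribed set $U_{[0,\lambda)}$ and check the linked pairs that lie in different periods. At positive levels, these pairs consist of translates of rim cells at most $D$ periods apart. All comparisons so far involve copies $(i,k)$ with $|k|\le K+D$. Distances are nonnegative, so $\preceq$ and $\Theta$ can be computed in this finite acyclic graph.

It remains to check (A2) at level 0. It says that, for all $(i,k)$ and $(j,k')$ in $U_{[0,\lambda)}$, every walk from $i$ to $j$ has length at most $(k-k'+1)\lambda-1$ under the arc lengths $\theta-\omega\lambda$. Since $\lambda\ge\lambda_0$, no circuit has positive length, and this is a longest path computation. ∎

## Appendix III - Proof of Lemma 6

Call a copy *fixed* if it remains in a cell of level $J$. By (A1), that cell contains an integer, which we call the *time* of the copy. The copies of a task are either all fixed or all deferred.

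*Stretching time.* We place integer pauses periodically at points of the time line. Pauses at the same point add up. There are two main kinds:

- for each deferred set $O$, a pause $g\operatorname{ht}(O)$ at its point;
- for $1\le i\le J$, a pause $\lfloor4\cdot2^{-L}\ell_i\rfloor$ at each multiple of $\ell_i$.

By Lemma 3(c), their total per period is at most
$$3gn/\kappa+4J2^{-L}\lambda\le(3g\Delta+4)\lambda/\kappa=\lambda/D.$$

Let $\lambda_1=\lceil(1+4/D)\lambda\rceil$. At each multiple of $\lambda$, add a further pause shorter than $g$, so that the sum $\lambda'$ of $\lambda_1$ and all pauses of one period is a multiple of $g$. Since $g\le\lambda/D$, we have $\lambda'\le(1+6/D)\lambda$.

Define $\varphi:\mathbb Z\to\mathbb Z$ by $\varphi(0)=0$ and, for $t\le t'$,
$$\varphi(t')-\varphi(t)=\lfloor t'\lambda_1/\lambda\rfloor-\lfloor t\lambda_1/\lambda\rfloor+(\text{total pause in }(t,t']).$$
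This map is strictly increasing and satisfies $\varphi(t+\lambda)=\varphi(t)+\lambda'$. The difference of the two floors is at least $\lfloor(1+4/D)(t'-t)\rfloor$.

*Paths between fixed copies.* Consider a path from a fixed copy $u$ at time $t$ to a fixed copy $v$ at time $t'$, and let it contain $h$ deferred copies. We claim that

$$\Theta(u,v)+gh\le\varphi(t')-\varphi(t). \tag{9}$$

By Lemma 3(b), $t\le t'$ and all deferred copies of the path have their points in $(t,t']$. The path meets each deferred set in a chain, so the pauses of the first kind cover $gh$.

Let $j$ be the largest level at which the cells containing $t$ and $t'$ are linked. If $j=J$, then (A2) gives $\Theta(u,v)\le t'-t$. Otherwise (A2) and integrality give
$$\Theta(u,v)\le t'-t+\lfloor2\ell_j\rfloor.$$
The cells of level $j+1$ then fail to be linked for one of two reasons.

- Their indices differ by more than $D$. Then $t'-t\ge D\ell_j/2$, so $\Theta(u,v)\le\lfloor(1+4/D)(t'-t)\rfloor$.
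- They lie in different cells of level $i=j+1-L\ge1$. Then $(t,t']$ contains a multiple of $\ell_i$, which carries a pause of the second kind equal to $\lfloor2\ell_j\rfloor$.

In every case (9) follows.

*Circuits.* Let $S$ be the sum of heights in Lemma 3(c). Consider a circuit of distance $\omega$ that contains $h$ deferred tasks. Going round it $k$ times gives a path in the unrolled graph whose locations lie in an interval of length $(k\omega+1)\lambda$. This path meets at most $k\omega+2$ translates of each deferred set, so $kh\le(k\omega+2)S$. Letting $k$ grow gives $h\le\omega S$. The latency $\theta$ of the circuit is at most $\omega\lambda$, and therefore

$$\theta+gh\le\omega(\lambda+gS)\le\omega\lambda'. \tag{10}$$

*Placing the deferred tasks.* Put $g_i=g$ if task $i$ is deferred and $g_i=0$ otherwise. For a fixed task $i$, let $t_i$ be the time of $(i,0)$. Consider the system
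$$\sigma_j\ge\sigma_i+\theta_i^j+g_i-\omega_i^j\lambda'\quad\forall(i,j)\in E,\qquad\quad\sigma_i=\varphi(t_i)\quad\text{for fixed } i.$$
Such a system has an integer solution if no circuit has positive length and no walk between fixed tasks is longer than the difference of their prescribed values. These conditions are (10) and (9). A longest path computation finds a solution.

Round the start time of each deferred task up to a multiple of $g$. This moves it by less than $g$. Hence (1) holds at period $\lambda'$, and no flat arc leaves a deferred task.

Since $\varphi$ is injective and $\varphi(t+\lambda)=\varphi(t)+\lambda'$, fixed tasks that share a slot have copies with a common time. They form a feasible set by (A1). In each slot, list this set first, even if it is empty. Then list the deferred tasks of each class $c$ in groups of $q_c$, with at most one incomplete group per class.

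Deferred tasks occupy at most $\lambda'/g$ slots, and each complete group has weight 1. Lemma 1 gives a schedule whose period is at least $\lambda'$ and at most
$$\lambda'+|\mathcal C|\lambda'/g+W\le(1+1/D)(1+6/D)\lambda+W\le(1+\varepsilon)\lambda+W.\qquad∎$$

## Appendix IV - Proof of Theorem 3

We use Section 5.1, with $R=\rho$ and $\xi=1$ for (M-direct+), and with $R=\bar\rho$ for (direct+). Fix $\delta$, $r$ and $Q$, and let $N$ be large.

*The graph.* Take the union of $\lceil2/\delta^2\rceil$ independent random perfect matchings between two sets of $N$ vertices. Two given subsets of size at least $\delta N$ have no edge between them with probability at most $(1-\delta)^{2N/\delta}\le e^{-2N}$. There are at most $4^N$ pairs of subsets, so some outcome joins them all. Using this outcome between all consecutive layers gives a $\delta$-dense graph $H$.

The degree and the number of layers are bounded. Hence each vertex is comparable in $H$ with at most $\Gamma$ vertices, itself included, where $\Gamma$ does not depend on $N$.

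Set $M=\xi N/Q+\lfloor\delta\xi N/Q\rfloor$. Since $n=rpN$, we can choose a constant $\gamma>0$ such that
$$\Gamma\gamma n\le\lfloor\delta\xi N/Q\rfloor$$
for all large $N$. We have $\lambda^*>(1+R-\varepsilon)\Lambda$. It therefore suffices to take any $\lambda\ge\Lambda$ and any tree with at most $2^{\gamma n}$ leaves, and to find a leaf whose strengthened LP is feasible.

*Choosing the leaf.* We use the Prover-Delayer argument of [16]. Labels are *monotone* if they do not decrease along the arcs of $H$. We maintain a set $P$ of *pinned* tasks with distinct prescribed start times. Let $\mathcal S(P)$ be the set of placements for monotone labels that give the pinned tasks their times and give none of these times to another task.

We descend from the root, starting with $P=\emptyset$. The invariant is that $\mathcal S(P)$ is nonempty and that all its members are compatible with the current node. It holds at the root by Lemma 8.

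Suppose that the node branches on task $i$. If all members of $\mathcal S(P)$ take the same side, follow that side. Otherwise move to a child with at most half of the leaves, choose $\sigma\in\mathcal S(P)$ on its side, and pin $i$ at $\sigma_i$.

The second case occurs at most $\gamma n<M$ times, so every block always has an unpinned time. Any other task that starts at $\sigma_i$ can be moved to such a time in the same block. The new family is thus nonempty, and it is contained in the old one. We reach a leaf with $|P|\le\gamma n$.

*The variables $x$.* Let $Z$ be the set of tasks comparable in $H$ with a pinned task. Then $P\subseteq Z$ and $|Z|\le\lfloor\delta\xi N/Q\rfloor$. In every block we can therefore select $\xi N/Q$ *common* times and one *private* time for each task of $Z\setminus P$, all distinct and unpinned.

The time of a pinned task determines its label. Count each task among its own ancestors and descendants. Let $f^-(v)$ be the largest label of a pinned ancestor of $v$, or 0 if there is none. Let $f^+(v)$ be the smallest label of a pinned descendant, or $Q-1$ if there is none. Both functions are monotone, and both equal the pinned labels on $P$ because $\mathcal S(P)\ne\emptyset$. For $0\le a<Q$, put
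$$f_a(v)=\min\{\max\{a,f^-(v)\},\,f^+(v)\}.$$
These labels are monotone, agree with the pins, and equal $a$ outside $Z$.

Choose $a$ uniformly, and independently choose a uniform index among the $\xi N/Q$ common times. In the blocks determined by $f_a$, start the pinned tasks at their pinned times and the tasks of $Z\setminus P$ at their private times. Start all other tasks at the common time with the chosen index. This random placement belongs to $\mathcal S(P)$. Let $x_i^t$ be the probability that $i$ starts at $t$. Then $x$ is a convex combination of compatible vectors, so it satisfies (2) and the branching conditions.

All times used are below $\lambda$, so distinct times are distinct slots. At a pinned or private time, at most one task has a positive value. At a common time, only the layers of one round contribute, and every positive value equals $1/(\xi N)$. The load on resource $s$ is then at most $\frac1\xi\sum_jb_{c_j}^s\le B_s$. This proves (3), and hence the theorem for (direct+).

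*The columns.* Now let $\xi=1$. We partition each round into $N$ antichains of $H$, each containing one task per layer. This can be done layer by layer. A partial antichain conflicts with at most $p\Gamma$ tasks of the next layer, and each such task conflicts with at most $\Gamma$ partial antichains. For $N\ge2p\Gamma$, the bipartite graph of allowed extensions has minimum degree at least $N/2$, so it has a perfect matching. Each resulting antichain has the classes $c_1,\dots,c_p$ and is a feasible set.

At a common time $t$, restrict each of the $N$ antichains of the relevant round to its tasks with $x_i^t>0$. Give each nonempty restriction $F$ the value $z_F^t=1/N$. At the pinned or private time $t$ of task $i$, put $z_{\{i\}}^t=x_i^t$. Constraints (4) hold.

It remains to show that no column used has been deleted. For pinned and private times, this follows from the random placement. Let $F$ be used at a common time $t$. Starting its tasks at $t$ prescribes their labels. These tasks are incomparable with one another and with $P$, so the prescribed labels are monotone on $P\cup F$. Extend them by giving each task the largest prescribed label among its ancestors, or 0 if there is none. Start $P$ at its pinned times, $F$ at $t$, and all other tasks at unpinned times of their blocks. This is a member of $\mathcal S(P)$ that puts $F$ in slot $t$. The strengthened LP at the leaf is therefore feasible. ∎
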